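\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exact Conditions and Sharp Rates for\\ Individual Fairness in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people pay to change their features in response to a classifier, individual fairness asks that their expected cost be an $M_c$-Lipschitz function of those features. Zuo and Khalili showed that a random threshold with a suitably bounded density has this property. We replace their bound by a necessary and sufficient condition and study the resulting optimal classifiers. For convex costs and $M_c$ above an explicit level, a one-parameter family contains an optimal threshold distribution for every data distribution. For linear scores, we determine the necessary width of randomization within a factor of two for every cost and every $M_c$. As fairness becomes stricter, this width grows like $M_c^{-1/2}$, while the density bound requires $M_c^{-1}$. Under a margin condition, the density bound forces an excess error of order $M_c^{-2}$. We prove that the optimal order is $M_c^{-1}$ for random thresholds and $M_c^{-4/5}$ for arbitrary randomized classifiers, and we find both leading constants.
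\end{abstract}

\section{Introduction}
Machine learning (ML) models help decide who receives a loan, an interview or a place at a university. The people being evaluated often know the decision rule and spend money or effort to meet it. A rule therefore determines both who is accepted and what each person has to pay.

Strategic classification \cite{hardt} models this interaction as a game in which the institution announces a classifier and individuals respond. The cost of responding can fall unevenly on different groups \cite{milli,hu}, and constraints have been designed to reduce this gap \cite{keswani}. Other work studies individuals who respond before a random classifier is drawn \cite{braverman}, or who imitate accepted peers \cite{lv}.

Individual fairness \cite{dwork} is a Lipschitz condition on how people are treated. Its effect on acceptance probabilities is well understood. Clipped linear rules are optimal in cohort selection \cite{bairaktari,goldberg}. For linear rewards, Xue \textit{et al.} \cite{xue} show that optimal policies are extremal Lipschitz extensions from the decision boundary, and that the loss scales as the inverse square of the Lipschitz constant.

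Individual fairness with respect to the cost of responding was studied by Zuo and Khalili \cite{zuo}. Their main result \cite[Theorem 3.2]{zuo} states that a random threshold is fair with constant $M_c$ if its density is below a bound proportional to $M_c$. They then minimize the error subject to this bound. To our knowledge, this is the strongest guarantee available for the problem. It does not tell us which other classifiers are fair, or how accurate a fair classifier can be.

In this work, we address both questions in the same model. We show that the expected cost and the acceptance probability are linked by a renewal equation, which gives an exact condition for fairness (Theorem~\ref{thm:exact}). For convex costs and a moderate fairness requirement, we find the optimal threshold distribution explicitly (Theorem~\ref{thm:greedy}). For linear scores, we show that a triangular distribution is within a factor of two of the narrowest fair one (Theorem~\ref{thm:width}). Under a margin condition and a strict requirement, it is asymptotically optimal among thresholds and reduces the excess error from order $M_c^{-2}$ to order $M_c^{-1}$ (Theorem~\ref{thm:rate}). Finally, we prove that thresholds themselves are then suboptimal: the optimum over all randomized classifiers has order $M_c^{-4/5}$ (Theorem~\ref{thm:all}).

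These results show that fairness in cost can be achieved with much less error than fairness in outcome, a difference that a bound on the density cannot detect.

\section{Notations and Preliminaries}
\subsection{Strategic Classification}
We use the model of \cite{zuo}. An individual has features $X\in\mathcal X\subseteq\mathbb R^d$, a label $Y\in\{0,1\}$ and a score $L=l(X)$.

\begin{assumption}\label{as:score}
The set $\mathcal X$ is convex with nonempty interior. The function $l$ is continuously differentiable, $l(\mathcal X)=[C,D]$, and $C_l=\sup_{x\in\mathcal X}\|\nabla l(x)\|_2<\infty$. There is a nondecreasing $\eta$ with $\Pr\{Y=1|X=x\}=\eta(l(x))$. The function
\[
\Gamma(s)=\sup\{\|\nabla l(x)\|_2: x\in\operatorname{int}\mathcal X,\ l(x)=s\},\qquad s\in(C,D),
\]
is bounded away from zero.
\end{assumption}

The last condition is not used in the sufficiency part of Theorem~\ref{thm:exact}. The function $\Gamma$ is lower semicontinuous on $(C,D)$, hence measurable, and we set $\Gamma=C_l$ elsewhere. If $l$ is linear, then $\Gamma\equiv C_l$.

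Moving from $x$ to $x'$ costs $c(x,x')=g(l(x')-l(x))$ if $l(x')\ge l(x)$, and is impossible otherwise. Here $g:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $g(0)=0$. It need not be differentiable. Facing a classifier $f:\mathcal X\to\{0,1\}$, an individual maximizes $f(x')-\lambda c(x,x')$ and breaks ties in favor of acceptance. Moving does not change the label. The longest worthwhile move is $\cC=g^{-1}(1/\lambda)$, and we assume $\cC<D-C$.

\subsection{Randomized Classifier}
Let $A_f=l(f^{-1}(1))$ be the set of scores at which $f$ accepts someone. We take $A_f$ to be closed, so that best responses exist. Let $u_f(s)=\min\{a-s:a\in A_f,\ a\ge s\}$, with $\min\emptyset=\infty$. An individual with original score $s$ receives the outcome $y_f(s)=\one[u_f(s)\le\cC]$.

A randomized classifier $\mathscr F$ draws $f$ and announces it, and individuals then respond. We assume that $u_f(s)$ is jointly measurable in the draw and $s$. The acceptance probability is $F(s)=\E\, y_f(s)$.

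A \textbf{randomized threshold classifier} draws $f(x)=\one[l(x)\ge t]$ with $t\in(C+\cC,D)$. We describe it by the \emph{cutoff} $\tau=t-\cC$, which lies in $J=(C,D-\cC)$. In this case $F$ is the distribution function of $\tau$. If $t$ has density $p$, then $\tau$ has density $q(s)=p(s+\cC)$.

\subsection{Best Response Cost}
Let $k_f(s)=\lambda g(u_f(s))$ if $y_f(s)=1$, and $k_f(s)=0$ otherwise. Write $b(s)=\E\,k_f(s)$. The expected Best Response Cost (BRC) is $c_{\mathscr F}(x)=b(l(x))/\lambda$.

We encode the cost function by an independent random variable $Z\in(0,\cC)$ with
\[
\Pr\{Z>u\}=\lambda g(\cC-u)\quad(0\le u\le\cC),\qquad z=\E Z=\lambda\int_0^{\cC}g(u)\dd u .
\]
Under cutoff $\tau$, we have $k_f(s)=\Pr\{Z>s-\tau\}$ for $s\ge\tau$. Every randomized threshold classifier therefore satisfies the renewal equation
\begin{equation}\label{eq:renewal}
b(s)=\Pr\{\tau\le s<\tau+Z\}=F(s)-\E F(s-Z).
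\end{equation}
This formula extends $b$ to $\mathbb R$, with $b=0$ outside $(C,D)$. The same expression gives the mean occupancy of an infinite-server queue with service time $Z$ \cite{eick}.

\subsection{Individual Fairness}
We call $\mathscr F$ \emph{fair with respect to (w.r.t.) BRC} if
\[
|c_{\mathscr F}(x_1)-c_{\mathscr F}(x_2)|\le M_c\|x_1-x_2\|_2\qquad\forall x_1,x_2\in\mathcal X.
\]
It is \emph{fair w.r.t.\ outcome} if $F\circ l$ is $M_p$-Lipschitz. Without qualification, ``fair'' refers to BRC. Throughout, $M_c>0$ and
\[
m=\lambda M_c/C_l .
\]
For differentiable $g$ and $C_g=\max_{[0,\cC]}g'$, the sufficient condition of \cite[Theorem 3.2]{zuo} is
\begin{equation}\label{eq:cap}
q\le L_c=\min\Big\{m,\ \frac{M_c}{C_lC_g\cC}\Big\}.
\end{equation}

\section{Individual Fairness with Respect to BRC}
In this section, we characterize the fair threshold distributions and then optimize over them.

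\begin{theorem}\label{thm:exact}
Consider a randomized threshold classifier with an arbitrary cutoff distribution on $J$. It is fair w.r.t.\ BRC if and only if $\tau$ has a bounded density $q$ such that
\begin{equation}\label{eq:exact}
\Gamma(s)\,\big|q(s)-\E q(s-Z)\big|\le\lambda M_c\qquad\text{for almost every }s.
\end{equation}
It is fair w.r.t.\ outcome if and only if $\tau$ has a bounded density with $\Gamma q\le M_p$ almost everywhere.
\end{theorem}

The difference in \eqref{eq:exact} already appears in the gradient computation of \cite{zuo}, where its two terms are bounded separately. Both terms lie in $[0,\sup q]$, so $q\le m$ is sufficient. This recovers \eqref{eq:cap} and removes its dependence on $C_g$. Our larger gains come from making the two terms nearly cancel. Theorem~\ref{thm:exact} also rules out deterministic thresholds without the reverse Lipschitz condition of \cite[Theorem 3.1]{zuo}. That condition makes $l$ injective, so it cannot hold on an open set when $d\ge2$.

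\subsection{Fair Optimal Randomized Classifier}
Suppose that $g$ is convex, and let $C_g$ be its left derivative at $\cC$. We impose both kinds of fairness, and allow $M_p=\infty$ to mean that outcomes are unconstrained. A natural candidate starts at a point $a$ and then places probability as fast as Theorem~\ref{thm:exact} permits. Let $v_a(s)=0$ for $s<a$, and let $v_a$ solve
\begin{equation}\label{eq:greedy}
v_a(s)=\min\Big\{\frac{\lambda M_c}{\Gamma(s)}+\E v_a(s-Z),\ \frac{M_p}{\Gamma(s)}\Big\},\qquad s\ge a .
\end{equation}
Define $V_a(s)=\int_{-\infty}^s v_a$ and $F_a=\min\{1,V_a\}$. Let $a^+$ be the smallest $a\ge C$ with $V_a(D-\cC)\le1$. None of these objects depends on the data distribution.

\begin{theorem}\label{thm:greedy}
Consider a convex cost $g$, and let $M_c\ge C_lC_g$ and $M_p\in(0,\infty]$. A randomized threshold classifier satisfying both fairness constraints exists if and only if $V_C(D-\cC)\ge1$. In that case:
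\begin{enumerate}
\item[(a)] For every $a\in[C,a^+]$, $F_a$ is a cutoff distribution on $J$ satisfying both constraints.
\item[(b)] For every data distribution and every cutoff distribution $F$ satisfying both constraints, some $F_a$ with $a\in[C,a^+]$ has the same overall acceptance rate as $F$, no more false positives, and no more false negatives.
\end{enumerate}
In particular, some $F_a$ attains the minimum error over all such classifiers.
\end{theorem}

Theorem~\ref{thm:greedy} reduces the search over distributions to the choice of one number, in any dimension and for nonlinear scores. It is the counterpart for costs of the extremal extensions in \cite{xue}. The added difficulty is that the allowed density at $s$ depends on the probability placed before $s$. Algorithm~\ref{alg} gives the empirical version. Its output is exactly fair for every sample.

\begin{algorithm}[h]
\caption{Finding a fair randomized threshold when $g$ is convex and $M_c\ge C_lC_g$}\label{alg}
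\textbf{Input:} Data $\{x_i,y_i\}_{i=1}^N$, constants $\lambda,M_c,M_p$, functions $g,l$
\begin{algorithmic}[1]
\STATE Compute $F_a$ from \eqref{eq:greedy}. If $V_C(D-\cC)<1$, report that no fair threshold distribution exists.
\STATE Choose $a\in[C,a^+]$ minimizing $\sum_i|F_a(l(x_i))-y_i|$.
\STATE Draw $\tau$ from $F_a$.
\end{algorithmic}
\textbf{Output:} Threshold $t=\tau+\cC$
\end{algorithm}

For linear $l$ and $M_p=\infty$, the common cost functions give closed forms. Write $u=(s-a)/\cC$. Since $v_a\ge m\ge\lambda C_g\ge1/\cC$ on $[a,\infty)$, the function $F_a$ reaches $1$ at some $u\le1$. Substitution in \eqref{eq:greedy} shows that, from $u=0$ until that point,
\begin{equation}\label{eq:closed}
F_a(s)=m\cC\,(e^u-1)\ \text{ for linear }g,\qquad F_a(s)=m\cC\,e^u\sin u\ \text{ for }g(r)\propto r^2 .
\end{equation}
The condition $M_c\ge C_lC_g$ cannot be dropped. For linear $g$ it reads $m\cC\ge1$. If the support of $q$ spans less than $\cC$, then just to its right we have $q=0$ and $\E q(s-Z)=1/\cC$. Hence $F_a$ is unfair when $m\cC$ is slightly below $1$.

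\section{Price of Individual Fairness}
In this section, we allow every cost $g$ and every $M_c$, and we constrain only BRC. Let $\cE(F)$ be the error of a classifier minus the Bayes error, and let $e(\tau)$ be this excess for the deterministic cutoff $\tau$. We write $\cE_{\rm thr}$ for the infimum of $\cE$ over fair randomized threshold classifiers.

One length governs the answer. Let $\phi(r)=\E\min\{Z,r\}$. The ratio $\phi(r)/r$ is continuous and nonincreasing, with limit $1$ at $0$. So there is a unique $W>0$ with
\begin{equation}\label{eq:W}
\phi(W)=mW^2 .
\end{equation}
We always have $W\le1/m$. When $W\ge\cC$, which holds for all small $M_c$,
\[
W^2=\frac zm=\frac{C_l}{M_c}\int_0^{\cC}g(u)\dd u .
\]
To state bounds for every data distribution, let $\Psi(r)=\inf_I\sup_{\tau\in I}e(\tau)$, where $I$ ranges over open subintervals of $J$ of length $|I|=r$.

\begin{theorem}\label{thm:width}
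Every triangular density $q(s)=(W-|s-a|)_+/W^2$ with $(a-W,a+W)\subseteq J$ is fair. Conversely, let $l$ be linear. Then every fair cutoff distribution and every interval $I$ satisfy:
\begin{enumerate}
\item[(a)] if $\Pr\{\tau\in I\}=1$, then $|I|\ge W$;
\item[(b)] $\Pr\{\tau\in I\}\le\frac12+\frac{|I|}W$;
\item[(c)] if $W\ge\cC$, then $\Pr\{\tau\notin I\}\ge\big(1-\frac{|I|+\cC}{2W}\big)_+^2$.
\end{enumerate}
If $l$ is linear and $|J|\ge2W$, then for every data distribution,
\begin{equation}\label{eq:psi}
\tfrac14\Psi(W/4)\le\cE_{\rm thr}\le\Psi(2W).
\end{equation}
\end{theorem}

Thus, when $J$ is long enough, the narrowest fair distribution has width between $\max\{W,2W-\cC\}$ and $2W$. Neither $W$ nor $2W$ can be improved by a constant factor. As $m\to0$, the two bounds have ratio tending to $1$. As $m\to\infty$, the uniform distribution of width $1/m$ is fair and $mW\to1$. Condition \eqref{eq:cap} always requires width at least $1/m$, so it may have no solution even when narrow fair distributions exist.

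Under a margin condition we can also find the leading constant of the error. Let $s^*$ be a point with $\eta\le\frac12$ to its left and $\eta\ge\frac12$ to its right.

\begin{assumption}\label{as:margin}
The score $l$ is linear and $L$ has a density $p_L$. There are $\rho,\kappa_-,\kappa_+>0$ such that $[s^*-\rho,s^*+\rho]\subset J$ and, on this interval,
\[
\kappa_-|s-s^*|\le|2\eta(s)-1|\,p_L(s)\le\kappa_+|s-s^*|.
\]
\end{assumption}

If $s^*\in J$ and $(2\eta-1)p_L$ has a derivative $\kappa>0$ there, then $\kappa_\pm$ can be taken arbitrarily close to $\kappa$ by choosing $\rho$ small.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:margin}, if $\cC\le W\le\rho$, then
\[
\frac{\kappa_-}{12}\,W^2\Big(1-\frac{\cC}{2W}\Big)^4\le\cE_{\rm thr}\le\frac{\kappa_+}{12}\,W^2 .
\]
In contrast, every density satisfying \eqref{eq:cap} has excess error at least $\frac{\kappa_-}{24}\min\{2\rho,1/L_c\}^2$.
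\end{theorem}

As an example, take the parameters of the FICO experiment in \cite{zuo}, namely $g(u)=100u^2$ and $\lambda=C_l=1$, and let $M_c=0.1$. Then $L_c=0.05$, so \eqref{eq:cap} spreads the threshold over at least $20$ units of score. The triangular density needs only $2W=2/\sqrt3\approx1.15$ units. If $\kappa_-=\kappa_+$ and $\rho\ge10$, its excess error is at least $600$ times smaller.

\subsection{Linear Programming with the Exact Constraint}
For convex costs and linear scores, the optimum can be approximated at every value of $M_c$. We follow \cite{zuo} in using piecewise constant densities, but discretize \eqref{eq:exact} instead of \eqref{eq:cap}. Divide $J$ into $K$ bins of width $\sigma=|J|/K$. Let $q_k$ be the density on bin $k$, with $q_k=0$ for $k\notin\{1,\dots,K\}$, and let $e_k$ be the integral of $e$ over that bin. Put $h_0=\lambda C_g$, $B=m+h_0$ and $\omega_j=\Pr\{(j-1)\sigma<Z\le j\sigma\}$. We solve
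\begin{align}
\min\ \sum_{k=1}^K e_kq_k\quad\text{s.t.}\quad&\sigma\sum_{k=1}^Kq_k=1,\qquad 0\le q_k\le B,\label{eq:lp}\\
&\Big|q_k-\sum_{j\ge1}\omega_jq_{k-j}\Big|\le m-h_0B\sigma,\qquad 1\le k\le K+\lceil\cC/\sigma\rceil.\nonumber
\end{align}

\begin{theorem}\label{thm:lp}
Let $l$ be linear, $g$ convex, $|J|\ge4W$ and $4h_0B\sigma\le m$. Then \eqref{eq:lp} is feasible, every feasible point is fair, and the optimal value is at most $\cE_{\rm thr}+(4h_0/m+1/4)B\sigma$.
\end{theorem}

The program therefore converges to the true optimum at rate $O(1/K)$. By Theorem~\ref{thm:rate}, refining the bins under \eqref{eq:cap} does not achieve this in general.

\section{Extension to Non-Threshold Classifiers}
Without fairness constraints, the monotonicity of $\eta$ makes thresholds the natural choice. We now ask whether they remain optimal with the constraint. Let $\cE_{\rm all}$ be the infimum of $\cE$ over all fair randomized classifiers. For linear costs and a moderate requirement, the answer is yes.

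\begin{theorem}\label{thm:linear}
Let $l$ and $g$ be linear, $M_c\ge C_lC_g$, and $[s^*-1/m,s^*+1/m]\subset J$. Then $\cE_{\rm all}=\cE_{\rm thr}$, and an exponential distribution from \eqref{eq:closed} attains this value.
\end{theorem}

Under a strict requirement, the answer is no for every cost function.

\begin{theorem}\label{thm:all}
Let Assumption~\ref{as:margin} hold and put $\delta=(6\cC/W)^{1/5}$. If $\delta\le\frac12$ and $\rho\ge2W/\delta$, then
\[
\kappa_-\Big(\frac5{72}-O(\delta^2)\Big)\delta^2W^2\le\cE_{\rm all}\le\kappa_+\Big(\frac5{72}+O(\delta^2)\Big)\delta^2W^2,
\]
where the constants in $O(\cdot)$ are absolute.
\end{theorem}

The acceptance probability can rise quickly near $s^*$ only if the expected cost is high there, and fairness forces this cost to build up gradually. A threshold imposes a cost on just one interval of length $\cC$, although it accepts everyone above that interval. Our construction places isolated acceptable scores, $\cC$ apart, below the threshold. It then builds up the same cost with fewer false positives. Each realized classifier still accepts exactly the individuals whose original score is at or above some cutoff.

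Table~\ref{tab} compares the three errors. For a concrete limit, fix $M_c$ and a data distribution for which $(2\eta-1)p_L$ has derivative $\kappa>0$ at $s^*\in(C,D)$. Replace $g(u)$ by $g(u/\epsilon)$ and let $\epsilon\to0$, so that manipulation becomes harder. The excess error under \eqref{eq:cap} stays bounded away from zero, while $\cE_{\rm thr}=\Theta(\epsilon)$ and $\cE_{\rm all}=\Theta(\epsilon^{6/5})$.

\begin{table}[h]
\centering
\caption{Optimal excess error to leading order when $\kappa_\pm=\kappa$, $W\gg\cC$ and $\rho$ is large enough.}\label{tab}
\begin{tabular}{lcc}
\toprule
Class of classifiers & Excess error & Order in $M_c$\\
\midrule
Density bound \eqref{eq:cap} of \cite{zuo} & $\kappa/(24L_c^2)$ & $M_c^{-2}$\\
All fair random thresholds & $\kappa z/(12m)$ & $M_c^{-1}$\\
All fair randomized classifiers & $\frac{5\kappa}{72}\,(6\cC z^2/m^2)^{2/5}$ & $M_c^{-4/5}$\\
\bottomrule
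\end{tabular}
\end{table}

\section{Extension to Group Fairness}
In the multi-group setting of \cite{zuo}, each group has its own score, cost and threshold distribution. Individual fairness is imposed within groups, and statistical parity requires the acceptance rates of the groups to differ by at most some $\Omega\ge0$. Suppose that every group satisfies the hypotheses of Theorem~\ref{thm:greedy}. By part (b), we can replace each group's distribution by some $F_a$ without changing its acceptance rate or increasing its error. The problem with both individual and group fairness therefore reduces, without loss, to choosing one number per group.

\section{Conclusion}
We characterized the random thresholds that are individually fair with respect to the cost of strategic responses. The characterization gives explicit optimal classifiers for convex costs under a moderate requirement, and sharp error rates under a strict one. In the strict regime, bounding the density loses an unbounded factor in excess error, and restricting attention to thresholds loses another.

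\section{Limitations}
As in \cite{zuo}, the cost must be known and must depend only on the change in score. The lower bounds in Sections 4 and 5 assume a linear score. For $M_c<C_lC_g$ we give bounds, asymptotics and a linear program, but no closed form for the optimum. We do not determine $\cE_{\rm all}$ outside the ranges of Theorems~\ref{thm:linear} and~\ref{thm:all}. The rates in Table~\ref{tab} concern BRC alone. The triangular density is fair w.r.t.\ outcome with $M_p=C_l/W$, and a much smaller $M_p$ would force a wider distribution. Finally, the classifier of Theorem~\ref{thm:all} deliberately makes some accepted individuals pay who would pay nothing under a threshold, which an institution may not want.

\appendix
\section{Proofs}
Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Write $S_0=0$, $S_i=Z_1+\dots+Z_i$ and $U(r)=\sum_{i\ge0}\Pr\{S_i\le r\}$. This renewal function is finite, since $\Pr\{S_i\le r\}\le e^r(\E e^{-Z})^i$.

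\subsection{Proof for Theorem~\ref{thm:exact}}
\begin{lemma}\label{lem:score}
Let $\beta:[C,D]\to\mathbb R$. Then $\beta\circ l$ is $M$-Lipschitz on $\mathcal X$ if and only if $\beta$ is Lipschitz and $\Gamma|\beta'|\le M$ almost everywhere.
\end{lemma}

\begin{proof}
Suppose that $\beta\circ l$ is $M$-Lipschitz. Some compact segment in $\mathcal X$ is mapped onto $[C,D]$ by $l$. This restriction of $l$ is a quotient map, so $\beta$ is continuous. Fix $s\in(C,D)$ and an interior point $x$ with $l(x)=s$ and $\nabla l(x)\ne0$. On the line through $x$ in the gradient direction, $l$ is locally invertible. Hence
\[
\limsup_{s'\to s}\frac{|\beta(s')-\beta(s)|}{|s'-s|}\le\frac M{\|\nabla l(x)\|_2}.
\]
Optimizing over $x$ gives the bound $M/\Gamma(s)\le M/\inf\Gamma$. A continuous function with uniformly bounded Dini derivatives is Lipschitz, and the bound on $\beta'$ follows.

Conversely, choose a bounded Borel version of $\beta'$ that vanishes at $C$ and $D$ and satisfies $\Gamma|\beta'|\le M$ everywhere. For interior points $x_0,x_1$, the points $x_t=(1-t)x_0+tx_1$ are interior, and
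\[
|\beta(l(x_1))-\beta(l(x_0))|=\Big|\int_0^1\beta'(l(x_t))\,\nabla l(x_t)^\top(x_1-x_0)\dd t\Big|\le M\|x_1-x_0\|_2 .
\]
Continuity extends this to $\mathcal X$.
\end{proof}

In particular, when $l$ is linear, any randomized classifier is fair if and only if $b$ is $m$-Lipschitz.

\begin{proof}[Proof of the theorem]
Suppose that the classifier is fair. By Lemma~\ref{lem:score}, $b$ is Lipschitz on $[C,D]$. It vanishes outside $(C,D)$, so it is Lipschitz on $\mathbb R$. Iterating \eqref{eq:renewal} and using $S_i\to\infty$ gives
\begin{equation}\label{eq:invert}
F(s)=\sum_{i\ge0}\E\,b(s-S_i).
\end{equation}
For $s\le D$, only the events $S_i\le D-C$ contribute. Therefore $F$ is Lipschitz with constant at most $U(D-C)\operatorname{Lip}(b)$, and $\tau$ has a bounded density.

Whenever $\tau$ has a bounded density $q$, equation \eqref{eq:renewal} and Fubini's theorem show that $b$ is Lipschitz with $b'(s)=q(s)-\E q(s-Z)$ almost everywhere. Both directions now follow from Lemma~\ref{lem:score} with $\beta=b$ and $M=\lambda M_c$. For outcomes, apply the lemma with $\beta=F$.
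\end{proof}

\subsection{Proof for Theorem~\ref{thm:greedy}}
\begin{proof}
Since $g$ is convex, $Z$ has a nonincreasing right-continuous density $h$ on $[0,\infty)$ with $h(0)=h_0=\lambda C_g$. Write $h(u)=\nu((u,\infty))$, where $\nu$ is a measure on $(0,\cC]$ of mass $h_0$. If $H$ is locally absolutely continuous, Fubini's theorem gives
\begin{equation}\label{eq:nu}
\E H'(s-Z)=\int\big(H(s)-H(s-r)\big)\,\nu(\mathrm dr).
\end{equation}
In particular, $0\le\E q(s-Z)\le h_0$ for every probability density $q$.

\emph{Step 1: the family is well defined.} If two functions $v,\tilde v$ vanish below $a$, the corresponding right-hand sides of \eqref{eq:greedy} differ by at most $h_0\int_a^s|v-\tilde v|$. So \eqref{eq:greedy} is the fixed-point equation of a contraction on the nonnegative Borel functions with finite norm $\sup_{s\ge a}e^{-2h_0(s-a)}|v(s)|$. This defines $v_a$, and these functions are bounded on $[C,D]$ uniformly in $a\ge C$. For $C\le a<a'\le D$, Gr\"onwall's inequality gives
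\[
\int_a^D|v_a-v_{a'}|\le e^{h_0(D-C)}\int_a^{a'}v_a .
\]
Thus $V_a$ depends continuously on $a$, uniformly on $[C,D]$. Also $v_a\ge\min\{m,M_p/C_l\}>0$ on $[a,\infty)$, so $V_a(s)\to\infty$. If $V_C(D-\cC)\ge1$, continuity shows that $V_a(D-\cC)\ge1$ for $a\in[C,a^+]$, with equality at $a^+$. Each such $F_a$ is then a distribution on $J$.

\emph{Step 2: every $F_a$ that is a distribution on $J$ satisfies both constraints.} Its density $q$ equals $v_a$ until $V_a$ reaches $1$, and is zero afterwards. By \eqref{eq:greedy}, we have $\Gamma q\le M_p$ and $q(s)-\E q(s-Z)\le\lambda M_c/\Gamma(s)$ everywhere. In the other direction, $M_c\ge C_lC_g$ gives
\[
q(s)-\E q(s-Z)\ge-h_0\ge-m\ge-\lambda M_c/\Gamma(s).
\]
Theorem~\ref{thm:exact} now proves (a).

\emph{Step 3: $F_a$ crosses any fair distribution at most once.} Let $F$ satisfy both constraints, with density $q$, and put $H=V_a-F$. Then $H\le0$ on $(-\infty,a]$ and $H(s)\to\infty$. Let $s_0$ be the first zero of $H$ in $[a,\infty)$, so that $H\le0$ on $(-\infty,s_0]$. We claim that $H$ is nondecreasing on $[s_0,\infty)$.

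By Theorem~\ref{thm:exact}, $q$ satisfies \eqref{eq:greedy} with ``$\le$'' in place of ``$=$'' almost everywhere. Subtracting gives
\[
H'(s)\ge\min\{0,\E H'(s-Z)\}\qquad\text{for almost every }s\ge a .
\]
For $s\ge s_0$, let $N(s)=\int_{s_0}^s\max\{-H',0\}$. For every $r>0$ we have $H(s)-H(s-r)\ge-N(s)$. This is immediate if $s-r\ge s_0$, and otherwise it follows from $H(s-r)\le0=H(s_0)$. Equation \eqref{eq:nu} then gives $H'\ge-h_0N$, and hence $N'\le h_0N$, almost everywhere on $[s_0,\infty)$. Since $N(s_0)=0$, Gr\"onwall's inequality yields $N\equiv0$. This proves the claim, and so
\begin{equation}\label{eq:cross}
F_a\le F\ \text{ on }(-\infty,s_0],\qquad F_a\ge F\ \text{ on }[s_0,\infty).
\end{equation}

\emph{Step 4: the choice of $a$.} For $a=C$ we have $s_0=C$, so $F_C\ge F$ everywhere. In particular, $V_C(D-\cC)\ge1$ is necessary for feasibility. For all $a\in[C,a^+]$ we have $H(D-\cC)\ge0$, so $s_0\in[C,D-\cC]$. For $a=a^+$ we have $H(D-\cC)=0$. Step 3 then forces $H=0$ on $[s_0,D-\cC]$, so $F_{a^+}\le F$ everywhere.

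By the intermediate value theorem, some $a\in[C,a^+]$ satisfies $\E F_a(L)=\E F(L)$. As in the Neyman--Pearson lemma, \eqref{eq:cross} and the monotonicity of $\eta$ give
\[
\E\big[\eta(L)(F_a-F)(L)\big]=\E\big[(\eta(L)-\eta(s_0))(F_a-F)(L)\big]\ge0 .
\]
Thus $F_a$ has at least as many true positives at the same acceptance rate, which proves (b). The error of $F_a$ is continuous on $[C,a^+]$, so its minimum is attained.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:width}}
\begin{proof}
The triangular density satisfies $|q(s)-q(s-Z)|\le\min\{Z,W\}/W^2$. By \eqref{eq:W}, the right side has expectation $m$, so \eqref{eq:exact} holds. For the converse statements, $b$ is $m$-Lipschitz on $\mathbb R$ and $\tau$ has no atoms.

(a) Let $I=[a,a+r]$. Then $b(s)\le m(s-a)_+$, and \eqref{eq:invert} gives
\[
1=F(a+r)\le m\sum_{i\ge0}\E(r-S_i)_+=m\int_0^rU(u)\dd u .
\]
Integrating the identity $\sum_i\Pr\{S_i\le t<S_{i+1}\}=1$ over $t\in[0,r]$ gives
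\[
\int_0^rU(r-u)\Pr\{Z>u\}\dd u=r.
\]
Both factors are nonincreasing in $u$, so Chebyshev's integral inequality yields $\phi(r)\int_0^rU\le r^2$. Hence $\phi(r)/r\le mr$, which means $r\ge W$.

(b) We may assume $0<r=|I|\le W$. Let $\psi(s)=F(s+r)-F(s)$. By \eqref{eq:renewal},
\[
\psi(s)-\E\psi(s-Z)=b(s+r)-b(s)\le mr .
\]
So $\psi(s-S_i)+imr$ is a submartingale with bounded increments. Let $N=\min\{i:S_i>r\}$, which has mean $U(r)$. The intervals $(s,s+r]$ and $(s-S_N,s-S_N+r]$ are disjoint. Optional stopping therefore gives
\[
\psi(s)\le\E\psi(s-S_N)+mrU(r)\le1-\psi(s)+mrU(r).
\]
By Wald's identity, $U(r)\phi(r)=\E\sum_{i=1}^N\min\{Z_i,r\}\le2r$, a bound due to Erickson \cite{erickson}. Also $\phi(r)\ge r\phi(W)/W=mrW$. Thus $mrU(r)\le2r/W$, and (b) follows.

(c) Let $Z'$ be independent of $\tau$, with density $\Pr\{Z>u\}/z$ on $[0,\cC]$. By \eqref{eq:renewal}, $n=b/z$ is the density of $\tau+Z'$; this is the stationary-excess representation of \cite{eick}. Let $G$ be its distribution function. Since $W^2=z/m$, the function $n$ is $W^{-2}$-Lipschitz. It therefore has mass at least $W^2n(s)^2/2$ on each side of any point $s$, that is,
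\[
Wn(s)\le\sqrt{2\min\{G(s),1-G(s)\}}.
\]
Let $I'=I+[0,\cC]$ and $\alpha=\Pr\{\tau+Z'\notin I'\}\le\Pr\{\tau\notin I\}$. Substituting $v=G(s)$ gives
\[
|I|+\cC\ge\int_{G(I')}\frac{W\dd v}{\sqrt{2\min\{v,1-v\}}}\ge\int_{\alpha/2}^{1-\alpha/2}\frac{W\dd v}{\sqrt{2\min\{v,1-v\}}}=2W(1-\sqrt\alpha).
\]
The second inequality holds because $G(I')$ has length $1-\alpha$ and the integrand increases with $|v-\frac12|$. This proves (c).

It remains to prove \eqref{eq:psi}. We have $\cE(F)=\E\,e(\tau)$, and each interval of length $2W$ in $J$ carries a fair triangular density. This gives the upper bound. For $\tau<\tau'$,
\[
e(\tau')-e(\tau)=\E\big[(2\eta(L)-1)\one[\tau\le L<\tau']\big].
\]
Since $\eta$ is nondecreasing, the sublevel sets of $e$ are intervals. For $0\le\theta<\Psi(W/4)$, the interval $\{\tau\in J:e(\tau)\le\theta\}$ has length at most $W/4$. By (b) it has probability at most $3/4$. Hence $\cE(F)\ge\theta/4$, which gives the lower bound.
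\end{proof}

\subsection{Proof for Theorem~\ref{thm:rate}}
\begin{proof}
Translate the score so that $s^*=0$. Every randomized classifier satisfies
\begin{equation}\label{eq:excess}
\cE(F)=\int|2\eta(s)-1|\,p_L(s)\,\big|F(s)-\one[s\ge0]\big|\dd s .
\end{equation}
For a cutoff distribution without atoms, this is at least $\kappa_-\int_0^\rho s\Pr\{|\tau|>s\}\dd s$. If $|\tau|\le\rho$ almost surely, it is at most $\kappa_+\E\tau^2/2$. The centered triangular density has $\E\tau^2=W^2/6$, which proves the upper bound. By Theorem~\ref{thm:width}(c), every fair distribution satisfies
\[
\cE(F)\ge\kappa_-\int_0^{W-\cC/2}s\Big(1-\frac{s+\cC/2}W\Big)^2\mathrm ds=\frac{\kappa_-(W-\cC/2)^4}{12W^2}.
\]
Under \eqref{eq:cap}, let $r=\min\{\rho,1/(2L_c)\}$. Then $\Pr\{|\tau|>s\}\ge1-s/r$, so $\cE(F)\ge\kappa_-r^2/6$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lp}}
\begin{proof}
For a density $q\le B$, equation \eqref{eq:nu} shows that $s\mapsto\E q(s-Z)$ is $h_0B$-Lipschitz. For a piecewise constant density, its value at the left end of bin $k$ is $\sum_j\omega_jq_{k-j}$. The constrained bins cover $[C,D]$, so every feasible point satisfies \eqref{eq:exact}.

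Now take any fair density. Since $\phi(2W)\le2\phi(W)$, a triangular density of half-width $2W$ in $J$ satisfies $|q(s)-\E q(s-Z)|\le m/2$. Mix it into the given density with weight $\theta=4h_0B\sigma/m\le1$. The mixture $q$ satisfies
\[
|q(s)-\E q(s-Z)|\le m-2h_0B\sigma,\qquad q(s)\le m+h_0=B
\]
almost everywhere. Replace $q$ by its average on each bin. This replaces the distribution function, whose slope lies in $[0,B]$, by its linear interpolant, and so changes it by at most $B\sigma/4$. By \eqref{eq:nu}, $\E q(s-Z)$ changes by at most $h_0B\sigma/2$. Moreover, the average of $\E q(s-Z)$ over a bin is within $h_0B\sigma/2$ of its value at the left end. The bin averages are therefore feasible.

Altogether the distribution function has changed by at most $\theta+B\sigma/4$ at each point, so the error has changed by at most the same amount.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:linear}}
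\begin{proof}
For linear $g$, the utility is $w_f=y_f-k_f=(1-u_f/\cC)_+$. We claim that, for $s<s'$,
\[
w_f(s')-w_f(s)\le\frac1\cC\int_s^{s'}y_f .
\]
This is clear if $w_f(s')=0$. Otherwise, put $r=s'+u_f(s')-\cC$, so that $r+\cC\in A_f$. Then $w_f(s')=(s'-r)/\cC$, $w_f(s)\ge(s-r)_+/\cC$, and $y_f=1$ on $[\max\{s,r\},s']$. The claim follows.

Take expectations for a fair classifier and use that $b$ is $m$-Lipschitz. The function $H=F+m\cC$ then satisfies $H(s')\le H(s)+\cC^{-1}\int_s^{s'}H$. Gr\"onwall's inequality gives $H(s')\le H(s)e^{(s'-s)/\cC}$ for all $s<s'$. Choose $a$ with $m\cC e^{(s^*-a)/\cC}=H(s^*)$. By \eqref{eq:closed} and $0\le F\le1$, we have $F_a\le F$ on $[C,s^*]$ and $F_a\ge F$ on $[s^*,D]$. So the error of $F_a$ is no larger than that of $F$.

The support of $F_a$ contains $s^*$ and has length at most $1/m$, so it lies in $J$. By Step 2 of the proof for Theorem~\ref{thm:greedy}, $F_a$ is fair. That theorem also shows that the infimum is attained.
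\end{proof}

\subsection{Proof for Theorem~\ref{thm:all}}
\begin{proof}
Since $\delta\le\frac12$, we have $W\ge\cC$ and $W^2=z/m$. Translate and rescale the score so that $s^*=0$ and the new unit of length is $W$. In these units $\cC=\delta^5/6$, and a classifier is fair if and only if $n=b/z$ is $1$-Lipschitz. Define
\[
R(F)=\int_{-2/\delta}^{2/\delta}|s|\,\big|F(s)-\one[s\ge0]\big|\dd s .
\]
By \eqref{eq:excess}, $\cE(F)\ge\kappa_-W^2R(F)$. If $F(s)=\one[s\ge0]$ outside the range of integration, then also $\cE(F)\le\kappa_+W^2R(F)$. Here $\kappa_\pm$ and $W$ keep their original values.

\emph{Step 1: two inequalities for every classifier.} For $s<s'$ in $J$, we claim that
\begin{equation}\label{eq:two}
F(s')-F(s)\le\int_s^{s'+\cC}n,\qquad\quad \cC\int_s^{s'}n\le\int_s^{s'+\cC}F .
\end{equation}
It suffices to prove these for each realized $f$, with $y_f$ and $k_f/z$ in place of $F$ and $n$.

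For the first, we may assume $y_f(s)=0$ and $y_f(s')=1$. The least point $a\in A_f$ above $s$ then lies in $(s+\cC,s'+\cC]$. On $(a-\cC,a)$ we have $k_f(t)=\lambda g(a-t)$, whose integral is $z$.

For the second, every $t\in(s,s')$ with $k_f(t)>0$ lies in a component of $\mathbb R\setminus A_f$ whose right endpoint $a$ satisfies $a\le t+\cC$. Intersect each such component with $(s,\infty)\cap[a-\cC,a)$. The resulting intervals are disjoint, lie in $[s,s'+\cC]$, and cover all these $t$. On one of length $r\le\cC$ we have $y_f=1$, and the integral of $k_f$ is $\lambda\int_0^rg$. This is at most $rz/\cC$ because $g$ is increasing. Summing over the intervals proves the claim.

\emph{Step 2: the lower bound.} Take a fair classifier, and put $\alpha=\delta n(0)$ and $\alpha'=\min\{\alpha,2\}$. For $0<s\le\delta$, the first inequality in \eqref{eq:two} and $\cC\le\delta$ give
\[
F(s)-F(-s)\le(2s+\cC)(\alpha/\delta+2\delta).
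\]
With $s=\delta v$, the contribution of $[-\delta,\delta]$ to $R(F)$ is therefore
\[
\int_0^\delta s\,\big(1-F(s)+F(-s)\big)\dd s\ge\delta^2\int_0^1v\,\big[1-(\alpha+2\delta^2)(2v+\delta^4/6)\big]_+\mathrm dv .
\]
For $s\le0$ we have $n(s)\ge(s+\alpha'/\delta)_+$. By the second inequality in \eqref{eq:two}, the contribution of $[-2/\delta,-\delta]$ is at least
\begin{align*}
\int_{-2/\delta}^{-\delta}(-\delta-s)F(s)\dd s
&=\int_{-2/\delta}^{-\delta}\int_{-2/\delta}^tF(s)\dd s\dd t
\ge\cC\int_{-2/\delta}^{-\delta-\cC}\int_{-2/\delta}^tn(s)\dd s\dd t\\
&\ge\frac\cC6\Big(\frac{\alpha'}\delta-2\delta\Big)_+^3=\frac{\delta^2}{36}(\alpha'-2\delta^2)_+^3 .
\end{align*}
If $\alpha\ge2$, this term alone is at least $(3/2)^3\delta^2/36>5\delta^2/72$. If $\alpha\le2$, adding the two contributions gives $R(F)\ge\delta^2(\Lambda(\alpha)-O(\delta^2))$ uniformly in $\alpha$, where
\[
\Lambda(\alpha)=\int_0^1v(1-2\alpha v)_+\dd v+\frac{\alpha^3}{36}.
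\]
For $\alpha\le\frac12$ we have $\Lambda(\alpha)\ge\frac16$. For $\alpha\ge\frac12$ we have $\Lambda(\alpha)=\frac1{24\alpha^2}+\frac{\alpha^3}{36}$, whose minimum is $\Lambda(1)=\frac5{72}$. This proves the lower bound.

\emph{Step 3: the construction.} Let $\pi(s)=\cC(1/\delta-|s|)_+$, so that $\pi\le\delta^4/6$. Let $G$ be the uniform distribution function on $[-\ell/2,\ell/2]$, where $\ell=\delta/(1-\delta^2)$. Put $\Phi=\max\{\pi,G\}$. This function is nondecreasing, because $\pi$ is nondecreasing on $(-\infty,0]$ and $G\ge\frac12>\pi$ on $[0,\infty)$. We claim that
\begin{equation}\label{eq:ladder}
0\le\Phi(s)-\pi(s)\le\Phi(s-\cC)\qquad\text{for all }s.
\end{equation}
The increment $G(s)-G(s-\cC)$ is at most $\cC/\ell=\cC(1/\delta-\delta)$. It vanishes for $|s|>\delta$, since $\ell/2+\cC\le\delta$. So it is at most $\pi(s)$ everywhere, which implies \eqref{eq:ladder}.

Draw independent uniform variables $\xi\in[0,\cC)$ and $\zeta\in(0,1)$, and let $s_j=\xi+j\cC$ for $j\in\mathbb Z$. Announce $f(x)=\one[l(x)\in A]$, where
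\[
A=\{s_{j+1}:\zeta\le\Phi(s_j)\}\ \cup\bigcup_{j:\ \zeta\le\Phi(s_j)-\pi(s_j)}[s_j,s_{j+1}] .
\]
The set $A$ is closed. It contains $[1/\delta+\cC,\infty)$, and hence $D$, so restricting it to $[C,D]$ changes no best response. By \eqref{eq:ladder}, $s_{j+1}\in A$ if and only if $\zeta\le\Phi(s_j)$. There are thus three cases for a score $s\in(s_j,s_{j+1})$.
\begin{itemize}
\item If $\zeta\le\Phi(s_j)-\pi(s_j)$, the individual is accepted at no cost.
\item If $\Phi(s_j)-\pi(s_j)<\zeta\le\Phi(s_j)$, the individual moves to $s_{j+1}$ and is accepted.
\item If $\zeta>\Phi(s_j)$, then $A$ has no point in $[s,s_{j+2})$, so the individual is rejected and pays nothing.
\end{itemize}
For fixed $s$, the offset $s-s_j$ is uniform on $(0,\cC)$. Hence
\[
F(s)=\frac1\cC\int_0^\cC\Phi(s-u)\dd u,\qquad b(s)=\int_0^\cC\frac{\pi(s-u)}\cC\,\lambda g(\cC-u)\dd u .
\]
The function $\pi/\cC$ is $1$-Lipschitz, and $\lambda g(\cC-u)$ integrates to $z$. So $b/z$ is $1$-Lipschitz and the classifier is fair.

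\emph{Step 4: its error.} We have $F(s)=\one[s\ge0]$ outside $[-1/\delta,\delta]$. Let $\bar G(s)=\cC^{-1}\int_0^\cC G(s-u)\dd u$. This is the distribution function of a sum of independent uniform variables on $[-\ell/2,\ell/2]$ and $[0,\cC]$, which has second moment $\ell^2/12+\cC^2/3$. For $s\ge0$ we have $F(s)\ge\bar G(s)$, and for $s<0$ we have $F(s)\le\bar G(s)+\pi(s)$. Therefore,
\[
R(F)\le\frac{\ell^2}{24}+\frac{\cC^2}6+\cC\int_0^{1/\delta}s\Big(\frac1\delta-s\Big)\mathrm ds
=\frac{\delta^2}{24(1-\delta^2)^2}+\frac{\delta^{10}}{216}+\frac{\delta^2}{36}
=\Big(\frac5{72}+O(\delta^2)\Big)\delta^2 .
\]
This proves the upper bound.
\end{proof}

\end{document}
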